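\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Posterior concentration in the stochastic block model with an
unknown number of classes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Van Waaij and Kleijn proved finite-sample bounds on posterior
concentration in the stochastic block model with an unknown number of
classes, and derived from them confidence levels for credible sets and
error bounds for tests based on posterior odds. We give a short,
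elementary proof of these results. The main observation is that two
partitions with large classes agree once the vertices involved in many
disagreements are deleted. This reduces the posterior bound to an
exponential series. The proof uses no test functions, needs fewer
assumptions on the class sizes and gives smaller bounds.
\end{abstract}

\section{Communities and their uncertainty}

A method that divides a network into communities should also say how
far its answer can be trusted. The stochastic block model of
\citet{HLL} is the standard setting for this question.
\citet{WK}, cited below as WK, answered it for an unknown number of
classes. Their main result bounds, for each graph size, the expected
posterior mass of a wrong number of classes (their Proposition~3.1) and
of a wrong partition with the right number of classes (their
Corollary~4.3). Their Lemmas~5.2 and~5.5 turn these bounds into
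confidence levels, and their Theorem~6.1 turns them into error bounds
for tests. We prove all of these statements.

The proof in WK constructs likelihood ratio tests and passes to the
posterior through a lemma of \citet{K}. It then introduces an auxiliary
distance between partitions, bounds its range, counts its spheres and
compares it with the Hamming distance. Simpler treatments exist for at
most two classes \citep{WK2,KW,AL}. They still use tests, and they rely
on an identity that is special to two classes: relabelling $h$ of the
$n$ vertices changes exactly $h(n-h)$ edge probabilities.

Our replacement for that identity is Lemma~\ref{lem:cover}.
Inequalities of this kind have a history. \citet{M} gives local
versions, and \citet[Lemma~5.3]{ZZ} treat a known number of nearly
equal classes. The closest is Theorem~1 of \citet{PVGH}, which implies
a global version with a worse constant, through the analysis of a
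greedy algorithm. That analysis also sets aside vertices with many
disagreements and uses a triangle inequality; a similar triangle
inequality appears in \citet{HIA}. The view of the distance between
partitions as a vertex cover problem is due to \citet{G}. Here these
ideas combine into a proof of a few lines.

On the statistical side, inequality~\eqref{eq:basic} is, up to a factor
$1/2$, Lemma~2 of \citet{AL}, which extends Proposition~3.1 of
\citet{KW}. We derive it directly from Bayes's formula. The use of
square roots in place of tests follows \citet{W}.

\paragraph{Outline of the results}
Section~\ref{sec:model} bounds posterior mass in terms of a graph that
records where a partition disagrees with the truth. If the number of
classes is wrong, all degrees in this graph are large
(Section~\ref{sec:select}). In general, the vertices of large degree
cover its edges (Section~\ref{sec:conc}). Coverage and testing each
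follow by taking the expectation of one pointwise inequality
(Sections~\ref{sec:cover} and~\ref{sec:test}).

\begin{center}
\begin{tabular}{lll}
Subject & Statement in WK & Implied by\\ \hline
Posterior mass of a set & Proposition 2.5 & Proposition~\ref{prop:basic}\\
Number of classes & Proposition 3.1 & Proposition~\ref{prop:select}\\
Auxiliary distance & Proposition 4.1 & Remark~\ref{rem:rings}\\
Recovery of the partition & Corollary 4.3 & Theorem~\ref{thm:main}\\
Coverage & Lemmas 5.2 and 5.5 & Lemma~\ref{lem:credible}\\
Posterior odds & Theorem 6.1 & Theorem~\ref{thm:odds}
\end{tabular}
\end{center}

None of these proofs uses a result from the papers cited above. The
examples recover the rates of WK in their three sparsity regimes. The
appendix improves a constant and is not needed for any statement in the
table.

\section{The block model}\label{sec:model}

Fix $n$ and $p,q\in(0,1)$; we omit $n$ from the notation. The parameter
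space $\Theta$ is any non-empty set of partitions of $\{1,\dots,n\}$.
Write $\theta(i)$ for the class of $\theta$ that contains $i$. Under
$P_\theta$ the edges of the observed graph $X$ are independent, and
$\{i,j\}$ is present with probability $p$ if $\theta(i)=\theta(j)$ and
with probability $q$ otherwise. Let $p_\theta$ be the mass function of
$P_\theta$. A prior $\pi$ that is positive on $\Theta$ gives the
posterior
\[
 \Pi(S\mid X)=\frac{\sum_{\theta\in S}\pi(\theta)p_\theta(X)}
                   {\sum_{\theta\in\Theta}\pi(\theta)p_\theta(X)}.
\]
The true partition is $\theta_0\in\Theta$, and $P_0$ denotes both
probability and expectation under $\theta_0$. Put
\[
 \rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}\in(0,1],
 \qquad
 w(S)=|S|\vee\frac{\pi(S)}{\pi(\theta_0)}.
\]

The \emph{disagreement graph} of $\theta$ joins two vertices when they
share a class in exactly one of $\theta$ and $\theta_0$. The
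neighbourhood of $i$ and the number of edges are
\begin{equation}\label{eq:degree}
 N(i)=\theta(i)\sd\theta_0(i),
 \qquad
 d(\theta)=\frac12\sum_{i=1}^n|N(i)|,
\end{equation}
where $\sd$ is the symmetric difference. In WK the number $d(\theta)$
is written $|D_{1,n}\cup D_{2,n}|$.

\begin{proposition}\label{prop:basic}
For every $S\subseteq\Theta\setminus\{\theta_0\}$,
\begin{equation}\label{eq:basic}
 P_0\Pi(S\mid X)\le\frac12\sum_{\theta\in S}
 \sqrt{\frac{\pi(\theta)}{\pi(\theta_0)}}\;\rho^{d(\theta)}.
\end{equation}
In particular, if $d\ge D$ on $S$, then
$P_0\Pi(S\mid X)\le\frac12w(S)\rho^D$.
\end{proposition}

\begin{proof}
For $\theta\in S$ put $u=\pi(\theta)p_\theta(X)$ and
$v=\pi(\theta_0)p_{\theta_0}(X)$. Then
\[
 \Pi(\{\theta\}\mid X)\le\frac{u}{u+v}\le\frac12\sqrt{\frac uv}.
\]
By independence, $P_0\sqrt{p_\theta/p_{\theta_0}}$ is a product over
pairs of vertices. Edges of the disagreement graph contribute $\rho$
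and all other pairs contribute $1$. Summing over $S$
gives~\eqref{eq:basic}. The last claim follows because
$\sum_{\theta\in S}\sqrt{\pi(\theta)/\pi(\theta_0)}\le w(S)$ by the
Cauchy--Schwarz inequality.
\end{proof}

\section{Selecting the number of classes}\label{sec:select}

Let $\Theta_\ell$ consist of the members of $\Theta$ with $\ell$
classes, and let $\theta_0\in\Theta_{\ell_0}$. We consider only those
$\ell$ for which $\Theta_\ell$ is non-empty. Let $m_\ell$ and $M_\ell$
be the smallest and largest class sizes that occur in $\Theta_\ell$.

\begin{proposition}\label{prop:select}
Let $\ell\ne\ell_0$ and $g=m_{\ell\wedge\ell_0}-M_{\ell\vee\ell_0}$.
Then
\[
 P_0\Pi(\Theta_\ell\mid X)\le\tfrac12\,w(\Theta_\ell)\,\rho^{ng/2}.
\]
\end{proposition}

\begin{proof}
For $\theta\in\Theta_\ell$ the sizes of $\theta(i)$ and $\theta_0(i)$
differ by at least $g$, so $|N(i)|\ge g$ for every $i$. Apply
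Proposition~\ref{prop:basic} with $D=ng/2$.
\end{proof}

Propositions~2.5 and~3.1 of WK are the last two bounds with $2$ in
place of $\frac12$. Their Assumption~2.1 ensures that $g\ge0$.

\subsection{Example: finding the true model}

All sparsity regimes can be treated at once in terms of
\[
 \lambda=-n\log\rho,\qquad s=n(\sqrt p-\sqrt q)^2.
\]
We have $\lambda\ge s/2$, because
\[
 -\log\rho\ge1-\rho
 =\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12(\sqrt{1-p}-\sqrt{1-q})^2.
\]
The bounds of WK depend on $\lambda$ in the dense phase. They depend on
$s$ in the Chernoff--Hellinger phase ($p,q$ of order $(\log n)/n$) and
in the Kesten--Stigum phase ($p,q$ of order $1/n$).

\begin{example}\label{ex:model}
We take the models and priors of WK. Fix $2\le L\le n$, and let
$\Theta$ consist of the partitions into $\ell\le L$ classes whose sizes
are within $n/(4L^2)$ of $n/\ell$. The prior is either uniform on
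$\Theta$, or uniform on $\ell$ and then uniform on $\Theta_\ell$. In
both cases $w(\Theta_\ell)\le|\Theta_\ell|\vee|\Theta_{\ell_0}|\le L^n$.
The numbers $n/\ell$ are at least $n/L^2$ apart, so $g\ge n/(2L^2)$.

Assume $\lambda\ge12L^2\log L$, here and in the continuations of this
example. Then for $\ell\ne\ell_0$,
\begin{equation}\label{eq:eps}
 P_0\Pi(\Theta_\ell\mid X)\le L^ne^{-n\lambda/(4L^2)}
 \le e^{-n\lambda/(6L^2)}=:\varepsilon,
\end{equation}
and so $P_0\Pi(\Theta\setminus\Theta_{\ell_0}\mid X)\le L\varepsilon$.
This implies Examples~3.4--3.6 of WK. In place of $\varepsilon$ they
have $e^{-n\lambda/(12L^2)}$ under the same condition, and
$e^{-ns/(48L^2)}$ when $s\ge48L^2\log L$.
\end{example}

\section{Posterior concentration at the true partition}\label{sec:conc}

A \emph{labelling} of a partition with $\ell$ classes numbers its
classes $1,\dots,\ell$ and gives each vertex the number of its class.
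The Hamming distance $h(\theta,\eta)$ is the least number of vertices
at which a labelling of $\theta$ and a labelling of $\eta$ differ.
Write $h(\theta)=h(\theta,\theta_0)$.

\begin{lemma}\label{lem:cover}
If $\theta\ne\theta_0$ and all classes of both partitions have at least
$m$ vertices, then
\[
 d(\theta)\ge\frac m2\,\bigl(h(\theta)\vee2\bigr).
\]
\end{lemma}

\begin{proof}
Let $H=\{i:|N(i)|\ge m\}$, and let $\{i,j\}$ be an edge of the
disagreement graph. One partition puts $i$ and $j$ in a common class
$A$, and the other puts them in disjoint classes $B$ and $B'$. Hence
\[
 |N(i)|+|N(j)|=|A\sd B|+|A\sd B'|\ge|B\sd B'|\ge2m,
\]
so $i$ or $j$ lies in $H$. Thus $\theta$ and $\theta_0$ induce the same
partition outside $H$. Labelling its classes alike in both shows that
$h(\theta)\le|H|$, and~\eqref{eq:degree} gives
$d(\theta)\ge m|H|/2\ge mh(\theta)/2$. Finally, $H$ is non-empty
because $\theta\ne\theta_0$, so $d(\theta)\ge m$.
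\end{proof}

\begin{theorem}\label{thm:main}
Let $\theta_0\in T\subseteq\Theta$. Suppose that every $\theta\in T$
has at most $L$ classes, each with at least $m$ vertices, and satisfies
$\pi(\theta)\le K\pi(\theta_0)$. Put $y=nL\rho^{m/2}$. Then, for every
$k>0$,
\begin{align}
 P_0\Pi(T\setminus\{\theta_0\}\mid X)&\le\sqrt K\,y^2,
   \label{eq:exact}\\
 P_0\Pi(\theta\in T:h(\theta)\ge k\mid X)&\le\sqrt K\,(ey/k)^k.
   \label{eq:tail}
\end{align}
\end{theorem}

\begin{proof}
Fix a labelling of $\theta_0$. Every $\theta\in T$ with $h(\theta)=j$
arises from it by giving $j$ vertices new labels in $\{1,\dots,L\}$.
There are therefore at most $\binom njL^j\le(nL)^j/j!$ such partitions.
For $j\ge1$, Proposition~\ref{prop:basic} and Lemma~\ref{lem:cover}
bound their expected posterior mass by $\frac12\sqrt K\,c_j$, where
\[
 c_j=\frac{(nL)^j}{j!}\,\rho^{m(j\vee2)/2}.
\]
Since $K\ge1$, we may assume $y\le1$ in~\eqref{eq:exact} and $y\le k$
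in~\eqref{eq:tail}. In the first case $c_j\le y^{j\vee2}/j!\le y^2/j!$,
so $\sum_{j\ge1}c_j\le(e-1)y^2\le2y^2$. In the second case
$c_j\le y^j/j!\le(y/k)^kk^j/j!$ for $j\ge k$, so
$\sum_{j\ge k}c_j\le(y/k)^ke^k$.
\end{proof}

Corollary~4.3 of WK follows at once. Their hypothesis
$m_\ell\ge M_\ell/2$ is not needed.

\begin{corollary}
Let $\ell=\ell_0\ge2$, and suppose that $\pi(\theta)/\pi(\eta)\le K$
for all $\theta,\eta\in\Theta_\ell$. Put
$\beta=2n\rho^{(2m_\ell-M_\ell)/(\ell(\ell-1))}$. Then
\[
 P_0\Pi(\Theta_\ell\setminus\{\theta_0\}\mid X)
 \le\sqrt K\,(n\ell)^2\rho^{m_\ell}
 \le2K\beta^{\ell(\ell-1)}e^{(\ell-1)\beta}.
\]
\end{corollary}

\begin{proof}
The first inequality is~\eqref{eq:exact} with $T=\Theta_\ell$. For the
second, use $K\ge1$, $m_\ell\ge2m_\ell-M_\ell$ and
$(n\ell)^2\le(2n)^{2(\ell-1)}\le(2n)^{\ell(\ell-1)}$.
\end{proof}

\begin{remark}\label{rem:rings}
WK reach their corollary through their Proposition~4.1. We have not
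needed it, but for completeness we derive it with their count of pairs.
Let $r(\theta)$ be the minimum, over labellings $\theta_0'$ of
$\theta_0$ and $\theta'$ of $\theta$, of
$\max_{a\ne b}|\{i:\theta'_{0,i}=a,\ \theta'_i=b\}|$. Put
$V_k=\{\theta\in\Theta_{\ell_0}:r(\theta)=k\}$. If $k\ge1$ and
$\theta\in V_k$, then some classes $A$ of $\theta_0$ and $B$ of
$\theta$ share exactly $k$ vertices. Each of these vertices has
neighbourhood $A\sd B$, so $d(\theta)\ge k(|A|+|B|-2k)$.
Proposition~\ref{prop:basic} gives
\[
 P_0\Pi(V_k\mid X)\le\tfrac12\,w(V_k)\,\rho^{2k(m_{\ell_0}-k)^+}.
\]
Their bound has $2$ in place of $\frac12$, and is trivial for $k=0$.
\end{remark}

\subsection{Examples: exact and almost exact recovery}

\begin{example}[Continuation of Example~\ref{ex:model}]
Apply Theorem~\ref{thm:main} with $T=\Theta_{\ell_0}$, $K=1$ and
$m=7n/(8L)$, so that $y=nLe^{-7\lambda/(16L)}$. If
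$\lambda\ge4L\log(nL)$, then~\eqref{eq:eps} and~\eqref{eq:exact} give
\begin{equation}\label{eq:exactex}
 P_0\Pi(\theta\ne\theta_0\mid X)\le L\varepsilon+e^{-3\lambda/(8L)}.
\end{equation}
This implies Examples~4.4 and~4.5 of WK. Their last term is
$2\sqrt e\,e^{-\lambda/(8L)}$ when $\lambda\ge8L^2(L-1)\log(2n)$, and
$2\sqrt e\,e^{-s/(32L)}$ when $s\ge32L^2(L-1)\log(2n)$.

Without the extra condition on $\lambda$, \eqref{eq:eps}
and~\eqref{eq:tail} give, for every $\delta>0$,
\begin{equation}\label{eq:tailex}
 P_0\Pi(h(\theta)\ge\delta n\mid X)\le L\varepsilon+e^{-\delta nt},
 \qquad t=\frac{7\lambda}{16L}+\log\frac\delta L-1.
\end{equation}
This implies the conclusion of their Example~4.6. There the last term
is $2e^{-\delta nt'/4}$, where
\[
 t'=\frac{s}{16L^2(L-1)}+\log\frac{\delta}{2(L-1)}-1
\]
is assumed positive, and $t\ge t'$ term by term.
\end{example}

\begin{example}[No separation of class sizes]
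Theorem~\ref{thm:main} can also treat all numbers of classes together.
Put the uniform prior on all partitions whose classes have at least $m$
vertices. Taking $T=\Theta$ and $L=n$ gives
$P_0\Pi(\theta\ne\theta_0\mid X)\le n^4\rho^m$. For fixed $p\ne q$ this
is at most $1/n$ once $m\ge5\log n/\log(1/\rho)$. The unknown number of
classes may then be of order $n/\log n$.
\end{example}

\section{Coverage of credible sets}\label{sec:cover}

Let $0<\alpha<1$, and let $D(X)\subseteq\Theta$ be a credible set with
$\Pi(D(X)\mid X)\ge1-\alpha$. For $k\ge0$, its enlargement $C_k(X)$
consists of the members of $\Theta$ within Hamming distance $k$ of some
member of $D(X)$. In particular, $C_0(X)=D(X)$.

\begin{lemma}\label{lem:credible}
If $P_0\Pi(h(\theta)\le k\mid X)\ge1-x$, then
\[
 P_0\bigl(\theta_0\in C_k(X)\bigr)\ge1-\frac{x}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
If $\theta_0\notin C_k(X)$, then $h>k$ throughout $D(X)$. Hence
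\[
 (1-\alpha)\,\mathbf 1\{\theta_0\notin C_k(X)\}
 \le\Pi(h(\theta)>k\mid X).
\]
Take expectations.
\end{proof}

For $k=0$ we may take $x$ to be the bound in~\eqref{eq:exactex}, which
gives Examples~5.3 and~5.4 of WK. For $k=\delta n$ we may take the
bound in~\eqref{eq:tailex}. Their Example~5.6 states a smaller radius
than the one derived in their Example~4.6; the appendix justifies that
radius too.

\section{Testing with posterior odds}\label{sec:test}

Let $A,B\subseteq\Theta$ be disjoint, with $A$ non-empty, and put
$F=\Pi(B\mid X)/\Pi(A\mid X)$. Given $r>0$, we reject
$H_0:\theta_0\in A$ in favour of $H_1:\theta_0\in B$ when $F>r$.

\begin{theorem}\label{thm:odds}
If $P_0\Pi(A\mid X)\ge1-a$, then $P_0(F\ge r)\le a(1+1/r)$. If also
$P_0\Pi(B\mid X)\le b$, then $P_0(F\ge r)\le a+b/r$.
\end{theorem}

\begin{proof}
When $F\ge r$ we have $\Pi(A\mid X)\le\Pi(B\mid X)/r$. Therefore
\[
 \mathbf 1\{F\ge r\}\le\Pi(\Theta\setminus A\mid X)+\Pi(B\mid X)/r.
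\]
Taking expectations gives the second claim. Since
$B\subseteq\Theta\setminus A$, we may always take $b=a$, which gives
the first.
\end{proof}

Both bounds are half of those in Theorem~6.1 of WK. Exchanging $A$ and
$B$, and replacing $r$ by $1/r$, bounds the error of the second kind.

\begin{example}[Continuation of Example~\ref{ex:model}]
Test $A=\Theta_\ell$ against its complement. For $\ell=1$ this tests
whether there are communities at all. By~\eqref{eq:eps}, the error of
the first kind is at most $(1+1/r)L\varepsilon$ and the error of the
second kind is at most $(1+r)\varepsilon$. The power is thus at least
$1-(1+r)\varepsilon$. This implies Examples~6.2--6.4 of WK.
\end{example}

\appendix
\section{The best constant in the comparison of distances}

The factor $\frac12$ in Lemma~\ref{lem:cover} can be removed with the
following form of Birkhoff's theorem \citep[Chapter~18]{S}. A
non-negative matrix whose row and column sums are at most $1$ is a
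convex combination of $0$--$1$ matrices with the same property.

\begin{lemma}\label{lem:sharp}
If all classes of $\theta$ and $\theta_0$ have at least $m>0$ vertices,
then $d(\theta)\ge mh(\theta)$.
\end{lemma}

\begin{proof}
For classes $A$ of $\theta_0$ and $B$ of $\theta$, put
$z_{AB}=(1-|A\sd B|/(2m))^+\le1$. A positive entry satisfies
$2mz_{AB}\le2|A\cap B|-(|A|-m)$. If row $A$ has two or more positive
entries, summing over them gives
\[
 2m\sum_Bz_{AB}\le2|A|-2(|A|-m)=2m.
\]
So every row sum is at most $1$, and by symmetry so is every column
sum. By Birkhoff's theorem, some matching between the classes of the
two partitions has total overlap at least
\[
 \sum_{A,B}|A\cap B|\,z_{AB}
 \ge n-\frac1{2m}\sum_{A,B}|A\cap B|\,|A\sd B|
 =n-\frac{d(\theta)}m,
\]
where the equality is~\eqref{eq:degree}. Giving matched classes equal
labels shows that $h(\theta)\le d(\theta)/m$.
\end{proof}

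Equality holds when a class of size $2m$ is split in half.

With Lemma~\ref{lem:sharp} in place of Lemma~\ref{lem:cover}, the proof
of~\eqref{eq:tail} works with $y=nL\rho^m$. In Example~\ref{ex:model}
we then have $y\le nLe^{-7s/(16L)}\le nLe^{-s/(4L)}$. For
$\delta=2(L-1)e^{2-s/(4L)}$ this gives $ey/(\delta n)\le1/e$, so
\[
 P_0\Pi(h(\theta)\ge\delta n\mid X)\le L\varepsilon+e^{-\delta n}.
\]
Lemma~\ref{lem:credible} now yields Example~5.6 of WK with the radius
stated there.

\end{document}
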